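\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\mbfx}{\mathbf{x}}
\newcommand{\mbfy}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mst}{\operatorname{mst}}

\begin{document}
\title{Solving Search Games using Few Pure Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-sum game in which the maximizer has $n$ pure strategies can force the minimizer to mix $\Omega(n)$ pure strategies just to come within a constant factor of the value. We show that this never happens in the standard cost-minimizing search games, even if the cost of finding each location is divided by an arbitrary constant. On a tree, and under any two-dimensional precedence constraints, $N$ equiprobable searches come within a factor $1+1/N$ of the value, and the order $1/N$ is best possible. For expanding search on an arbitrary graph the factor is $1+O(\log N/\sqrt N)$, whatever the size of the graph. For general precedence constraints or submodular costs, the worst-case factor is $2-o(1)$ when $N=o(\log n)$ and $1+o(1)$ when $N=\omega(\log n)$. We also show that, for fixed accuracy, all these games can be solved with $O(\log n)$ calls to a best response oracle.
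\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a search game in which a Hider picks one of $n$ locations and a Searcher picks a search $S$, which finds location $i$ at time $T_i(S)$. Given positive constants $d_1,\ldots,d_n$, the payoff is
\[
C(i,S)=T_i(S)/d_i,
\]
which the Hider maximizes and the Searcher minimizes. Following \cite{HLP}, we call this a {\em regret version} of the game. Taking every $d_i=1$ gives the original game, and taking $d_i$ to be the least time in which $i$ can be found gives the competitive ratio. We extend $T_i$ and $C$ to mixed strategies by taking expectations, and write $V^*$ for the value. A Searcher strategy is {\em $\beta$-optimal} if it holds the payoff to at most $\beta V^*$, and a Hider strategy is $\beta$-optimal if it secures at least $V^*/\beta$.

\cite{HLP} compute $(1+\varepsilon)$-optimal strategies in any zero-sum game with positive payoffs, using $O(n\log n/\varepsilon^2)$ calls to a best response oracle. To explain the factor $n$, their Proposition~1 exhibits a matrix game in which every $(1+\varepsilon)$-optimal strategy of the minimizer has support of size $\Omega(n)$. They then apply their algorithm to search games and their regret versions.

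This raises a question that does not seem to have been considered. Is the obstruction of their Proposition~1 present in the search games themselves? That is, {\em how many pure searches does a Searcher need?} The question has a practical side, since every search in the support is a plan that may have to be prepared in advance. We answer it for each of the finite cost-minimizing games to which they apply their algorithms, and we find that the answer depends sharply on the structure of the search space.

\subsection{Example: Searching in Boxes}
\label{sec:boxes}

We start with the simplest game, BOX. Box $v\in[n]$ has cost $c_v>0$, a search is an ordering $\pi$ of the boxes, and $T_v(\pi)$ is the total cost of $v$ and the boxes before it. We write $T$ for the vector $(T_v)_{v\in[n]}$.

If a mixed strategy opens $u$ before $v$ with probability $\delta_{uv}$, then its expected search times are
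\[
T_v(\delta)=c_v+\sum_{u\ne v}\delta_{uv}c_u .
\]
We use this formula for every non-negative array $\delta$ with $\delta_{uv}+\delta_{vu}=1$. Draw an arc from $u$ to $v$ whenever $\delta_{uv}>1/2$. If there is a directed cycle, then for each of its arcs $(u,v)$ transfer an amount $t/(c_uc_v)$ from $\delta_{uv}$ to $\delta_{vu}$. For a box $v$ on the cycle, $T_v$ loses $t/c_v$ and gains $t/c_v$, so $T(\delta)$ does not change. Increase $t$ until an arc disappears, and repeat until no cycle is left.

Now let $\pi$ be a topological ordering of the arcs. Whenever $u$ is before $v$ in $\pi$ we have $\delta_{uv}\ge1/2$, so we may put $\delta'_{uv}=2\delta_{uv}-1$ and $\delta'_{vu}=2\delta_{vu}$. Then
\[
T(\delta)=\tfrac12T(\pi)+\tfrac12T(\delta').
\]
Beginning with an optimal strategy $\mbfy$ and repeating this step, we obtain orderings $\pi_1,\pi_2,\ldots$ with $T(\mbfy)=\sum_{t\ge1}2^{-t}T(\pi_t)$. Keeping the first $N$ terms and renormalizing multiplies each expected search time by at most $(1-2^{-N})^{-1}$. This proves the following.

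\begin{theorem}\label{thm:box}
In every regret version of BOX, the Searcher can play optimally by tossing a fair coin until it first shows heads. For every $N\ge1$, she has a $(1-2^{-N})^{-1}$-optimal strategy with support of size at most $N$.
\end{theorem}

A similar halving step underlies the decomposition algorithms of \cite{Yasutake} and \cite{HMU}, so we regard Theorem~\ref{thm:box} as a warm-up. Its rate is the right one, as we show in the Appendix.

\begin{proposition}\label{prop:box}
For every $N\ge1$, some regret version of BOX has no $(1+2^{-N-3})$-optimal Searcher strategy with support of size at most $N$.
\end{proposition}

\subsection{Overview of Paper}
\label{sec:overview}

The other games we study are box search with precedence constraints (PREC), the submodular search game (SUB) and expanding search on a graph (EXP). They are defined in Section~\ref{sec:prelim}. Table~\ref{tab:results} gives the best factor that can be guaranteed with $N$ pure searches, in the worst case over all regret versions.

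\begin{table}[h]
\centering
\caption{The price of using only $N$ pure searches.}
\label{tab:results}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Game & Worst-case factor & Reference\\
\hline
BOX & $1+\Theta(2^{-N})$ & Theorem~\ref{thm:box}, Proposition~\ref{prop:box}\\
\hline
EXP on trees, and & $1+\Theta(1/N)$ & Theorem~\ref{thm:tree}, Proposition~\ref{prop:path}\\
PREC in dimension two & &\\
\hline
EXP on all graphs & $1+O(\log N/\sqrt N)$ & Theorem~\ref{thm:graph}\\
\hline
PREC and SUB & $1+o(1)$ if $N=\omega(\log n)$ & Theorem~\ref{thm:mw}\\
 & $2-o(1)$ if $N=o(\log n)$ & Theorem~\ref{thm:prec}\\
\hline
\end{tabular}
\end{table}

Two general bounds on the support were previously available. Linear programming gives an optimal strategy with at most $n$ searches; for boxes, \cite{CDHW} construct strategies of linear size combinatorially. The sampling argument of \cite{Althofer} and \cite{LY} gives a $(1+\varepsilon)$-optimal strategy with $O((\mu/V^*)^2\log n/\varepsilon^2)$ searches, where $\mu$ is the largest payoff. This is logarithmic for PREC and SUB when all $d_i=1$, but $\mu/V^*$ is unbounded in regret versions. Neither bound is independent of $n$.

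For the competitive ratio on a tree, \cite{ADL} showed that one search is $2$-optimal, and they designed a randomized strategy that is $5/4$-optimal. Our factor $1+1/N$ recovers the first result at $N=1$, matches the second with two coin tosses, and tends to $1$. Limited randomness has also been studied in other search models. \cite{BLL} ask when a pure strategy is optimal in box search with overlook probabilities, and a recent preprint \citep{Line} treats pathwise search on the line with few random bits.

In Section~\ref{sec:uncross} we prove the bound $1+1/N$ by an {\em uncrossing approach}. We show that any mixed search can be replaced, with no change in the expected search times, by a one-parameter family of searches along which each pair of locations changes order at most once. The proof uses a relaxation of precedence-constrained scheduling due to \cite{CH}. Its structure in dimension two was found by \cite{CS}, and \cite{AM} proved that its integer solutions are no better than true schedules. The one-parameter representation and its use for sparsification are, as far as we know, new.

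In Section~\ref{sec:mw} we take a {\em multiplicative weights approach}. We use the standard update rule \citep{FS}, but we first merge each best response with a fixed safe search. For fixed $\varepsilon$, this reduces the $O(n\log n)$ oracle calls of \cite{HLP} to $O(\log n)$. Section~\ref{sec:app} shows that the logarithm is necessary for PREC, and that it can be removed from the support size for EXP on every graph.

\section{Preliminaries}
\label{sec:prelim}

In PREC, the boxes of BOX are partially ordered by $\prec$, and a search must open $u$ before $v$ whenever $u\prec v$. The {\em dimension} of $\prec$ is the least number of linear orders whose intersection is $\prec$.

In SUB, a search is any ordering of $[n]$, and $T_i=f(A)$, where $A$ consists of $i$ and the locations before it. Here $f$ is non-decreasing and submodular, with $f(\emptyset)=0$ and $f(A)>0$ otherwise. PREC is the special case in which $f(A)$ is the cost of $A$ together with its predecessors. Indeed, opening the missing predecessors of each box just before it turns any ordering into a feasible one without increasing any search time.

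In EXP \citep{AL}, the locations are the non-root vertices of a connected graph with root $O$ and positive edge lengths. A search is a sequence of edges, each incident to $O$ or to an earlier edge, and $T_v$ is the total length searched when $v$ is first reached. We put $T_O=0$. The regret version in which $d_v$ is the distance from $O$ to $v$ is called EXPr. On a tree, EXP is PREC for the ancestor order. This order has dimension at most two, being the intersection of the left-to-right and right-to-left preorders.

For a set $A$ of vertices, $\mst(A)$ denotes the length of a minimum spanning tree of $A\cup\{O\}$ in the shortest path metric. We root this tree at $O$. To search one of its edges means to search the corresponding shortest path, starting from the parent. In all our constructions, a step that has already been performed is skipped.

We need two properties of these games. The first is that searches can be {\em merged}: given searches $S$ and $B$ and a rate $r>0$, we can construct a search $S_r$ with
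\begin{equation}\label{eq:merge}
C(i,S_r)\le(1+r)\min\{C(i,S),\,C(i,B)/r\}\quad\text{for all }i.
\end{equation}
To do so, give a step that $S$ completes at time $\tau$ the key $\tau$, and a step that $B$ completes at time $\tau$ the key $\tau/r$. Perform the steps in order of their keys, preserving the order within each search. Costs are subadditive, so the steps with key at most $\tau$ cost at most $(1+r)\tau$ in total, which gives~(\ref{eq:merge}). Time-sharing of this kind is a familiar device in scheduling; see for example \cite{PSK}.

The second property is that one pure search is already within a constant factor of optimal. The argument is a standard one, and we include it for completeness; compare \cite{FLV} and \cite{ADL}. The weights we use for EXP are the cost shares of \cite{Bird}, halved.

\begin{lemma}\label{lem:base}
In every regret version of PREC or SUB, a $2$-optimal pure search can be found in polynomial time. In every regret version of EXP, a $16$-optimal pure search can be found in polynomial time, and
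\begin{equation}\label{eq:mst}
\mst(A)\le4V^*D\quad\text{whenever $d_v\le D$ for all $v\in A$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be a set of locations with $d_i\le D$ for all $i\in A$. Suppose that $b\ge0$ is a vector on $A$ such that finding all of any subset $A'\subseteq A$ takes time at least $b(A')=\sum_{i\in A'}b_i$. Listing $A$ in the order in which a search $S$ finds it, we get
\[
\sum_i b_iT_i(S)\ge\sum_i b_i\sum_{j\le i}b_j\ge b(A)^2/2.
\]
An optimal strategy has $T_i\le V^*D$ on $A$. Therefore $b(A)\le2V^*D$.

For SUB, let $b$ be the vector of marginal values of $f$ along any ordering of $A$. Then $b(A')\le f(A')$ by submodularity, and $b(A)=f(A)$. So $f(A)\le2V^*D$, and searching in non-decreasing order of $d_i$ is $2$-optimal.

For EXP, let $2b_v$ be the length of the parent edge of $v$ in a minimum spanning tree of $A\cup\{O\}$. Any spanning tree of $A'\cup\{O\}$, together with the parent edges of $A\setminus A'$, spans $A\cup\{O\}$. Hence $2b(A')\le\mst(A')$. Also, $\mst(A')$ is at most twice the length of any connected subgraph containing $A'\cup\{O\}$. So $b$ has the required property, and~(\ref{eq:mst}) follows. Finally, search the minimum spanning trees of the non-empty sets $\{v:2^{j-1}<d_v\le2^j\}$ in increasing order of $j$. A vertex $v$ in the $j$th set is found by time $8V^*2^j\le16V^*d_v$.
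\end{proof}

\section{Uncrossing Approach}
\label{sec:uncross}

In this section we consider PREC with an order $\prec$ of dimension at most two. Label the boxes so that $\prec$ is the intersection of the usual order $<$ on $[n]$ and a second linear order $<'$.

We first enlarge the Searcher's strategy set. A {\em tournament} chooses one of the arcs $u\to v$ and $v\to u$ for every pair of boxes. We call it {\em consistent} if, whenever $u\prec v$,
\begin{enumerate}
\item[(a)] $u\to v$, and
\item[(b)] $w\to u$ implies $w\to v$, for every other box $w$.
\end{enumerate}
The searches are exactly the transitive consistent tournaments, with $u\to v$ meaning that $u$ is opened before $v$. We identify a tournament with its set of {\em inversions} $I=\{(u,v):u<v,\ v\to u\}$, and we define
\begin{equation}\label{eq:split}
T_v(I)=c_v+\sum_{u\to v}c_u
=\underbrace{c_v+\sum_{u<v,\ (u,v)\notin I}c_u}_{A_v(I)}\;+\;\underbrace{\sum_{w>v,\ (v,w)\in I}c_w}_{B_v(I)}.
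\end{equation}
As $I$ grows, $A_v(I)$ can only fall and $B_v(I)$ can only rise. A {\em chain} is a family of tournaments whose inversion sets are nested.

The next two lemmas are forms of the results of \cite{CS} and \cite{AM} mentioned above. We prove the second by a weighted version of quicksort on tournaments \citep{ACN,AMo}.

\begin{lemma}\label{lem:lattice}
Consistency is equivalent to a list of conditions of the forms ``$e\notin I$'' and ``$e\in I$ implies $e'\in I$''. In particular, if $I$ and $J$ are consistent, so are $I\cap J$ and $I\cup J$.
\end{lemma}

\begin{proof}
Let $u\prec v$, so that $u<v$ and $u<'v$. Condition (a) says that $(u,v)\notin I$. If $w<u$, condition (b) says that $(w,v)\in I$ implies $(w,u)\in I$. If $w>v$, it says that $(u,w)\in I$ implies $(v,w)\in I$. If $u<w<v$, then $u<'w$ or $w<'v$. So $u\prec w$ or $w\prec v$, and in both cases (b) follows from (a).
\end{proof}

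\begin{lemma}\label{lem:quick}
For every consistent tournament $I$ there is a random search $\pi$ with $\E\,T(\pi)=T(I)$.
\end{lemma}

\begin{proof}
We use induction on $n$. Choose a pivot $k$ with probability $c_k/c$, where $c=\sum_vc_v$, and let $L=\{u:u\to k\}$ and $R=\{u:k\to u\}$. By (a) and (b), placing $L$ first, then $k$, then $R$ violates no precedence constraint between these three parts. Reverse every arc that points from $R$ to $L$, and call the resulting tournament $I'$.

An arc is reversed exactly when it forms a directed triangle with the pivot. Fix a box $v$ and a directed triangle $a\to v\to b\to a$. With probability $c_b/c$ the pivot is $b$, and the reversal of $a\to v$ lowers $T_v$ by $c_a$. With probability $c_a/c$ the pivot is $a$, and the reversal of $v\to b$ raises $T_v$ by $c_b$. These contributions cancel. Summing over the triangles through $v$ gives $\E\,T_v(I')=T_v(I)$.

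The restrictions of $I'$ to $L$ and to $R$ are consistent. By induction, each can be replaced by a random feasible ordering without changing the expectation of $T$.
\end{proof}

Replacing two searches by their intersection and union may destroy transitivity, and restoring transitivity may destroy nestedness. The key point is that a single potential function controls both operations.

\begin{lemma}\label{lem:chain}
For every mixed search $\mbfy$ there is a mixed search $\mbfy'$, supported on a chain, with $T(\mbfy')=T(\mbfy)$.
\end{lemma}

\begin{proof}
For $e=(u,v)$ with $u<v$, let $\phi_e=(v-u)c_uc_v>0$, and let $\Phi(I)=\sum_{e\in I}\phi_e$. Adding $(u,v)$ to $I$ raises $T_u$ by $c_v$ and lowers $T_v$ by $c_u$. It follows that
\[
\Phi(I)=\sum_v v\,c_v\bigl(T_v(\emptyset)-T_v(I)\bigr),
\]
so $\Phi(I)$ is an affine function of the vector $T(I)$.

Consider the distributions on consistent tournaments with $\E\,T=T(\mbfy)$. They form a non-empty compact set. Call such a distribution {\em extremal} if it maximizes $\E\,\Phi^2$.

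Every extremal distribution is supported on a chain. For suppose that its support contains $I$ and $J$, neither of which contains the other. Move a small equal amount of probability from $I$ and $J$ to $I\cap J$ and $I\cup J$, which are consistent by Lemma~\ref{lem:lattice}. By~(\ref{eq:split}), $\E\,T$ does not change. However,
\[
\Phi(I\cap J)^2+\Phi(I\cup J)^2-\Phi(I)^2-\Phi(J)^2=2\,\Phi(I\setminus J)\,\Phi(J\setminus I)>0,
\]
which contradicts extremality.

Now take an extremal distribution and replace each tournament in its support by the random search of Lemma~\ref{lem:quick}. This preserves $\E\,T$. Since $\Phi$ is affine in $T$, Jensen's inequality shows that $\E\,\Phi^2$ does not decrease. The resulting mixed search $\mbfy'$ is therefore extremal too, and so it is supported on a chain.
\end{proof}

\begin{theorem}\label{thm:tree}
Consider a regret version of PREC with an order of dimension at most two, or of EXP on a tree. For every $N\ge1$ there are $N$ searches whose uniform mixture is $(1+1/N)$-optimal. They can be computed in time polynomial in $N$ and the size of the input.
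\end{theorem}

\begin{proof}
Let $\mbfy$ be optimal. By Lemma~\ref{lem:chain}, we may assume that $\mbfy$ draws $\theta$ uniformly from $[0,1]$ and plays a search $I(\theta)$ whose inversion set is non-decreasing in $\theta$. Let $\theta_t=t/(N+1)$ for $t=0,\ldots,N+1$. By the monotonicity of the two terms in~(\ref{eq:split}), for $1\le t\le N$,
\[
\frac{A_v(I(\theta_t))}{N+1}\le\int_{\theta_{t-1}}^{\theta_t}A_v(I(\theta))\,d\theta
\quad\text{and}\quad
\frac{B_v(I(\theta_t))}{N+1}\le\int_{\theta_t}^{\theta_{t+1}}B_v(I(\theta))\,d\theta .
\]
Both terms are non-negative, so summing over $t$ gives
\[
\frac1N\sum_{t=1}^NT_v(I(\theta_t))\le\frac{N+1}{N}\,T_v(\mbfy)\le\Bigl(1+\frac1N\Bigr)V^*d_v
\quad\text{for all }v.
\]

We turn to the computation. For a distribution on consistent tournaments, let $z_e=\Pr[e\in I]$. Then $0\le z\le1$, and $z$ satisfies a constraint $z_e=0$ or $z_e\le z_{e'}$ for each condition in Lemma~\ref{lem:lattice}. Conversely, every $z$ in this polytope arises from the chain of consistent tournaments $\{e:z_e>1-\theta\}$. The vector $\E\,T$ is affine in $z$. So, by Lemma~\ref{lem:quick}, one linear program finds $V^*$ and the vector $T(\mbfy)$ of some optimal strategy.

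For a distribution on a chain,
\[
\E\,\Phi^2=\sum_{e,e'}\phi_e\phi_{e'}\min\{z_e,z_{e'}\}.
\]
A second linear program maximizes this concave function subject to $\E\,T=T(\mbfy)$, and so yields an extremal distribution. Let $I$ be in its support. In the last step of the proof of Lemma~\ref{lem:chain}, Jensen's inequality must hold with equality, so all the searches that replace $I$ have the same value of $\Phi$. They lie on a chain, so they are a single search $\pi$, and $T(\pi)=T(I)$. We recover $\pi$ by sorting the boxes according to $T_v(I)$.
\end{proof}

In contrast to BOX, the error cannot decay faster than $1/N$, even for the ordinary competitive ratio on a path. The proof is in the Appendix.

\begin{proposition}\label{prop:path}
For every $N\ge1$, there is a rooted path on which EXPr has no $(1+\frac1{6N})$-optimal Searcher strategy with support of size at most $N$.
\end{proposition}

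\section{Multiplicative Weights Approach}
\label{sec:mw}

We now assume only that searches can be merged as in~(\ref{eq:merge}), and that we know a search $B$ with $C(i,B)\le K$ for all $i$. An {\em $\alpha$-approximate best response oracle} takes a Hider strategy $\mbfx$ and returns a search $S$ with $C(\mbfx,S)\le\alpha\min_{S'}C(\mbfx,S')$.

A best response may have enormous payoffs at some locations, which forces a multiplicative weights algorithm to take small steps. Merging it with $B$ at rate $\varepsilon$ would cap the payoffs at $O(K/\varepsilon)$. We do better with a random rate, chosen so that the expected saving on large payoffs pays for their variance.

Fix $\varepsilon\in(0,1]$, and let $k$ be the least positive integer with $(k+2)2^{-k}\le\varepsilon$. Put
\[
\sigma=2^{-k}\quad\text{and}\quad\eta=\frac{\sigma}{16K},
\]
so that $1/\sigma=O(\varepsilon^{-1}\log(2/\varepsilon))$. Let the rate $r\in\{1,\frac12,\ldots,2^{-k}\}$ be random, with $\Pr[r\ge2^{-j}]=2^j\sigma$ for $j=0,\ldots,k$.

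\begin{lemma}\label{lem:trim}
For every search $S$ and location $i$, the merge $S_r$ of $S$ with $B$ satisfies $C(i,S_r)\le2K/\sigma$ and
\[
\E\exp\bigl(\eta\,C(i,S_r)\bigr)\le1+\eta(1+\varepsilon)\,C(i,S).
\]
\end{lemma}

\begin{proof}
Let $b=\min\{C(i,S),K/\sigma\}$ and $Y=\min\{b,K/r\}$. Since $\sigma\le r\le1$, inequality~(\ref{eq:merge}) gives
\[
C(i,S_r)\le(1+r)Y\le Y+rb\le2b\le2K/\sigma .
\]
For $K\le s\le K/\sigma$, rounding $K/s$ up to a power of two shows that $\Pr[K/r\le s]\ge\sigma s/(2K)$. Hence
\[
\E\,Y=\int_0^b\Pr[K/r>s]\,ds\le b-\frac{\sigma\max\{b^2-K^2,0\}}{4K}
\le b-\frac{\sigma(b^2-Kb)}{4K}=b+\frac{\sigma b}4-4\eta b^2 .
\]
Also $\E\,r\le(k+1)\sigma$. Since $\eta\,C(i,S_r)\le1/8$, and $e^z\le1+z+z^2$ on $[0,1]$,
\[
\E\exp\bigl(\eta\,C(i,S_r)\bigr)\le1+\eta(\E\,Y+b\,\E\,r)+4\eta^2b^2\le1+\eta b\bigl(1+(k+2)\sigma\bigr).
\]
The lemma follows from $(k+2)\sigma\le\varepsilon$ and $b\le C(i,S)$.
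\end{proof}

Suppose that $B$ is $\kappa$-optimal and $n\ge2$. Take $K=\max_iC(i,B)\le\kappa V^*$ and $N=\lceil16\kappa\ln n/(\sigma\varepsilon)\rceil$. The algorithm starts with weights $w^{(1)}_i=1$ and performs the following steps for $t=1,\ldots,N$.

\begin{enumerate}
\item Let $\mbfx^{(t)}$ be the Hider strategy proportional to $w^{(t)}$.
\item Call the oracle on $\mbfx^{(t)}$ to obtain a search $S^{(t)}$.
\item Merge $S^{(t)}$ with $B$ at each of the rates $1,\frac12,\ldots,2^{-k}$. Let $Z^{(t)}$ be the resulting search $Z$ that minimizes $\sum_ix^{(t)}_i\exp(\eta\,C(i,Z))$.
\item Set $w^{(t+1)}_i=w^{(t)}_i\exp(\eta\,C(i,Z^{(t)}))$ for all $i$.
\end{enumerate}

Let $\hat\mbfy$ be the uniform mixture of $Z^{(1)},\ldots,Z^{(N)}$. Let $\hat\mbfx$ be the strategy $\mbfx^{(t)}$ for which $C(\mbfx^{(t)},S^{(t)})$ is largest.

\begin{theorem}\label{thm:mw}
In every regret version of PREC, SUB or EXP, and for every $\varepsilon\in(0,1]$, we can compute $\alpha(1+\varepsilon)$-optimal strategies for both players using
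\[
O\bigl(\varepsilon^{-2}\log(2/\varepsilon)\log n\bigr)
\]
calls to an $\alpha$-approximate best response oracle. The same bound holds for the size of the support of the Searcher's strategy.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base} we may take $\kappa=16$. Let $\hat V=\max_tC(\mbfx^{(t)},S^{(t)})$, so that $\hat V\le\alpha V^*$, and let $W_t=\sum_iw_i^{(t)}$. The rate chosen in Step~3 does at least as well as the random rate. So Lemma~\ref{lem:trim} gives
\[
W_{t+1}\le W_t\bigl(1+\eta(1+\varepsilon)\hat V\bigr)\le W_t\exp\bigl(\eta(1+\varepsilon)\hat V\bigr).
\]
We have $W_1=n$ and $W_{N+1}\ge\exp(\eta N\,C(i,\hat\mbfy))$ for each $i$. Taking logarithms,
\begin{equation}\label{eq:mw}
V^*\le\max_iC(i,\hat\mbfy)\le(1+\varepsilon)\hat V+\frac{\ln n}{\eta N}\le(1+\varepsilon)\hat V+\varepsilon V^*.
\end{equation}
Thus $\hat\mbfy$ is $\alpha(1+2\varepsilon)$-optimal. By the oracle's guarantee, $\hat\mbfx$ secures at least $\hat V/\alpha$. By~(\ref{eq:mw}), $\hat V\ge\frac{1-\varepsilon}{1+\varepsilon}V^*$, which is at least $V^*/(1+3\varepsilon)$ for $\varepsilon\le1/3$. Running the algorithm with $\varepsilon/3$ in place of $\varepsilon$ proves the theorem.
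\end{proof}

For example, best responses on a tree take $O(n\log n)$ operations \citep{AH}. So, for fixed $\varepsilon$, we solve EXPr on a tree in $O(n\log^2n)$ arithmetic operations, compared with $O(n^2\log^2n)$ for the algorithm of \cite{HLP}.

We note that merging alone already rules out the linear lower bound. If no good search $B$ is known, call the oracle on the uniform distribution over the remaining locations, discard the half (rounded up) with the smallest payoffs, and repeat. This takes $m\le1+\log_2n$ calls, and every location has payoff at most $2\alpha V^*$ against some response. For $j=2,\ldots,m$, merge the $j$th response with the merge of the earlier ones, at rate $j-1$. By~(\ref{eq:merge}) the result is $2\alpha m$-optimal. So $O(\alpha\varepsilon^{-2}\log(2/\varepsilon)\log^2n)$ calls suffice in any game that satisfies~(\ref{eq:merge}).

\section{Dependence on the Number of Locations}
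\label{sec:app}

Theorem~\ref{thm:mw}, with $\alpha=1$, shows that $O(\log n)$ searches always suffice for fixed $\varepsilon$. We now determine in which of the games the logarithm is needed.

\subsection{Searching in Boxes with Precedence Constraints}
\label{sec:prec}

By Lemma~\ref{lem:base}, one search is $2$-optimal in PREC. We show that $o(\log n)$ searches may do essentially no better. The instance resembles the dictatorship tests used to prove hardness of scheduling \citep{BK}, and we use concentration of measure in the manner of \cite{BE}.

We need the following standard consequence of the bounded differences inequality \citep{McD}. If $A$ contains a fraction $p>0$ of the cube $\{0,1\}^m$, then the fraction of points at Hamming distance more than $a$ from $A$ is at most $p^{-1}e^{-a^2/m}$.

\begin{theorem}\label{thm:prec}
Let $s\ge2$ be an integer and let $\beta<2s/(s+1)$. There is a constant $\gamma>0$ such that, for all large $n$, some instance of PREC with at most $n$ boxes, dimension at most $2s$ and all $d_i=1$ has no $\beta$-optimal Searcher strategy with support of size at most $\gamma\log n$.
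\end{theorem}

\begin{proof}
Let $q$ be a large integer and let $\zeta=1/q$. Put $h=\lceil\log_2q\rceil$, $\xi=\zeta/(sh)$ and $m=\lfloor\log_2n/(s+1)\rfloor$, and let $Q=\{0,1\}^m$.

There is a {\em base box} $(i,u)$ of cost $1/(s2^m)$ for each $i\in[s]$ and $u\in Q$. There is a {\em top box} for each tuple $(u_1,\ldots,u_s)\in Q^s$ whose entries all lie within distance $\xi m$ of some common point of $Q$. Its predecessors are $(1,u_1),\ldots,(s,u_s)$. The top boxes have equal costs, adding up to $\zeta$. In all there are at most $s2^m+2^{sm}\le n$ boxes.

To bound the dimension, we form two linear orders for each $i\in[s]$. Both begin with the base boxes $(i',u)$ with $i'\ne i$. The first continues with one block for each $u\in Q$, consisting of $(i,u)$ followed by the top boxes with $u_i=u$. The second reverses the order of the blocks, and the order of the top boxes within each block. These $2s$ orders extend $\prec$, and every incomparable pair appears in both directions.

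Next we bound the value. The Searcher picks $h$ distinct coordinates at random, which split $Q$ into $2^h$ equal cells. She treats the cells in uniformly random order. For each cell she opens all its base boxes, and then all top boxes that have become available. The entries of a given top box lie in a single cell with probability at least $1-sh\xi=1-\zeta$. Hence
\begin{equation}\label{eq:precV}
V^*\le\frac{1+2^{-h}}2+2\zeta\le\frac12+3\zeta .
\end{equation}

Now take a strategy that uses searches $1,\ldots,N$ with probabilities $\lambda_1,\ldots,\lambda_N$, where $N\le\xi^2m/(2\ln q)$. Let $F_t(i,u)\in(0,1]$ be the total cost of the base boxes up to and including $(i,u)$ in search $t$. The {\em $i$-type} of $u$ is the vector $(\lceil qF_t(i,u)\rceil)_{t\le N}$. Call $u$ {\em $i$-rare} if less than a fraction $\zeta q^{-N}/s$ of $Q$ shares its $i$-type. There are at most $q^N$ types, so at most a fraction $\zeta/s$ of $Q$ is $i$-rare.

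Choose $u_1,\ldots,u_s$ independently and uniformly from $Q$. For each $t$ and $\tau\in[0,1]$, the $s$ probabilities $\Pr[F_t(i,u_i)\le\tau]$ have mean at most $\tau$, so their product is at most $\tau^s$. Therefore the random variable
\[
Y=\sum_t\lambda_t\max_iF_t(i,u_i)
\]
has expectation at least $\int_0^1(1-\tau^s)\,d\tau=s/(s+1)$. We have $Y\le1$, and the probability that some $u_i$ is $i$-rare is at most $\zeta$. So we can fix an outcome with $Y\ge s/(s+1)-\zeta$ in which no $u_i$ is $i$-rare.

Let $A_i$ be the set of points with the same $i$-type as $u_i$. The fraction of $Q$ at distance more than $\xi m$ from at least one of $A_1,\ldots,A_s$ is at most
\[
s^2\zeta^{-1}q^Ne^{-\xi^2m}\le s^2\zeta^{-1}e^{-\xi^2m/2},
\]
which is less than $1$ for large $n$. So there is a top box $(u'_1,\ldots,u'_s)$ with $u'_i\in A_i$ for all $i$. Search $t$ finds it no earlier than time $\max_iF_t(i,u'_i)\ge\max_iF_t(i,u_i)-\zeta$. By hiding there, the Hider obtains at least $s/(s+1)-2\zeta$. By~(\ref{eq:precV}), this exceeds $\beta V^*$ if $q$ is large enough in terms of $s$ and $\beta$.
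\end{proof}

Letting $s$ grow gives the last line of Table~\ref{tab:results}, for PREC and hence for SUB. Taking $s=2$ shows that Theorem~\ref{thm:tree} has no analogue in dimension four, where any fixed factor below $4/3$ can require $\Omega(\log n)$ searches.

\subsection{Expanding Search}
\label{sec:exp}

In a graph, a vertex that is badly served by a sample of searches can be attached to a well-served vertex and found immediately after it. So it is enough for the sample to serve most vertices well, as measured by spanning tree length. The difficulty is that this must hold at every scale of the constants $d_v$, and the number of scales is unbounded. We deal with it by splicing independent samples together, so that distant scales do not interact.

We use the Lov\'asz Local Lemma in the following form \citep{AS}. Suppose that each of finitely many events has probability at most $p$, and is mutually independent of all but at most $\Delta$ of the events, counting itself. If $ep\Delta\le1$, then with positive probability none of them occurs.

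\begin{theorem}\label{thm:graph}
In every regret version of EXP, on any graph, and for every $\varepsilon\in(0,1]$, the Searcher has a $(1+\varepsilon)$-optimal strategy that is a uniform mixture of $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ searches.
\end{theorem}

\begin{proof}
It suffices to obtain a factor $1+O(\varepsilon)$. Scale the $d_v$ so that $V^*=1$. By Lemma~\ref{lem:base} we can apply Lemma~\ref{lem:trim} with $K=16$, so that $\eta=\sigma/256$. Let
\[
R=32/\sigma\quad\text{and}\quad N=\lceil\Lambda\ln(2/\varepsilon)/(\sigma\varepsilon)\rceil,
\]
where $\Lambda$ is a large absolute constant. In particular $N\ge2R/\varepsilon$.

For each integer $g$, independently, draw a search from an optimal strategy and merge it with $B$ at the random rate. Call the result $S_g$. By Lemma~\ref{lem:trim}, every vertex $v$ satisfies
\begin{equation}\label{eq:sample}
T_v(S_g)\le Rd_v\quad\text{and}\quad\E\exp\bigl(\eta T_v(S_g)/d_v\bigr)\le\exp\bigl(\eta(1+\varepsilon)\bigr).
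\end{equation}

\medskip\noindent{\em Choosing the sample.}
Let $D_j=(1+\varepsilon)^j$, and let {\em class $j$} consist of the vertices with $D_{j-1}<d_v\le D_j$. For each non-empty class, fix a minimum spanning tree $M_j$ of the class together with $O$, in the shortest path metric. By~(\ref{eq:mst}), its length is at most $4D_j$. Let $g(j)$ be the integer with
\[
R^{g(j)-2}<D_j\le R^{g(j)-1}.
\]
Call a vertex $v$ of class $j$ {\em good} if
\[
\frac1N\sum_{g=g(j)}^{g(j)+N-1}T_v(S_g)\le(1+2\varepsilon)d_v,
\]
and {\em bad} otherwise. By~(\ref{eq:sample}), independence and Markov's inequality, $v$ is bad with probability at most $e^{-\eta\varepsilon N}$.

Say that class $j$ {\em fails} if the parent edges in $M_j$ of its bad vertices have total length more than $\varepsilon^3D_j$. By Markov's inequality again, this has probability at most
\[
p=4\varepsilon^{-3}e^{-\eta\varepsilon N}\le4\varepsilon^{-3}(\varepsilon/2)^{\Lambda/256}.
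\]
The failure of class $j$ depends only on $S_{g(j)},\ldots,S_{g(j)+N-1}$, and at most $1+\log_{1+\varepsilon}R$ classes share a value of $g(j)$. So we may take $\Delta=2N(1+\log_{1+\varepsilon}R)$ in the Local Lemma. This is at most $\Lambda$ times a fixed power of $2/\varepsilon$, so $ep\Delta\le1$ when $\Lambda$ is large. Fix an outcome in which no class fails.

\medskip\noindent{\em Splicing.}
Let $P_g$ be the longest initial segment of $S_g$ of length at most $R^g$. It is empty for all sufficiently small $g$, and it reaches every vertex for all sufficiently large $g$. For $t=1,\ldots,N$, let $Z_t$ be the search that performs the segments $P_g$ with $g\equiv t\pmod N$ in increasing order of $g$.

Let $v$ be in class $j$. Each $Z_t$ uses exactly one index $g$ with $g(j)\le g<g(j)+N$. The corresponding segment reaches $v$, because $T_v(S_g)\le RD_j\le R^g$. The segments that precede it in $Z_t$ have indices below $g(j)$, and each such index belongs to just one of the $N$ searches. Summed over all $N$ searches, these earlier segments have length at most
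\[
\sum_{g<g(j)}R^g\le2R^{g(j)-1}\le2RD_j\le\varepsilon ND_j .
\]
Consequently,
\begin{equation}\label{eq:good}
\frac1N\sum_{t=1}^NT_v(Z_t)\le(1+3\varepsilon)D_j\quad\text{for every good vertex $v$ of class $j$.}
\end{equation}

\medskip\noindent{\em Attaching the bad vertices.}
For a bad vertex $v$ of class $j$, let $a(v)$ be its nearest ancestor in $M_j$ that is either good or equal to $O$. We modify each $Z_t$ as follows. Each step of $Z_t$ has its completion time as its key. For each class $j$ and each bad $v$ in it, add the parent edge of $v$ in $M_j$ as a new step, with key
\[
\max\{T_{a(v)}(Z_t),\ \varepsilon D_j\}.
\]
Perform all the steps in order of their keys. In a tie, the steps of $Z_t$ go first, and the edges of each $M_j$ are taken from the top down. The parent end of each new step has been reached when the step begins, so this defines a search $Z'_t$.

Since no class fails, the steps with key at most $\tau$ have total length at most
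\[
\tau+\sum_{j:\,D_j\le\tau/\varepsilon}\varepsilon^3D_j\le\tau+\varepsilon^3\cdot\frac\tau\varepsilon\cdot\frac{1+\varepsilon}\varepsilon\le(1+2\varepsilon)\tau .
\]
So $T_v(Z'_t)\le(1+2\varepsilon)T_v(Z_t)$ for every $v$, and $T_v(Z'_t)\le(1+2\varepsilon)(T_{a(v)}(Z_t)+\varepsilon D_j)$ for every bad $v$ of class $j$. In the second case $a(v)$ is either $O$ or a good vertex of the same class. By~(\ref{eq:good}), every vertex $v$ of class $j$ therefore satisfies
\[
\frac1N\sum_{t=1}^NT_v(Z'_t)\le(1+2\varepsilon)(1+4\varepsilon)D_j\le(1+2\varepsilon)(1+4\varepsilon)(1+\varepsilon)d_v,
\]
as required.
\end{proof}

Unlike Theorem~\ref{thm:tree}, this is an existence result, since the construction starts from an optimal strategy.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the linear lower bound on support size for general zero-sum games does not apply to these search games, however their rows are scaled. For fixed accuracy, a constant number of searches suffices on graphs and under two-dimensional precedence constraints, while $\Theta(\log n)$ searches are necessary and sufficient for PREC and SUB.

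We have found the exact order of the dependence on $\varepsilon$ only for boxes, trees and two-dimensional orders. For general graphs, the number of searches required lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-2}\log^2(2/\varepsilon))$, and we do not know whether the dependence on $\varepsilon$ in Theorem~\ref{thm:mw} can be improved. We also leave open whether a constant number of searches suffices for orders of dimension three.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:box}}

\begin{proof}
Let $L$ be large. For $k=0,\ldots,2^N$, let $p_k=k2^{-N}$, and take a pair of boxes, each of cost $L^k$. The first has constant $(2-p_k)L^k$ and the second has constant $(1+p_k)L^k$. The Searcher can open the pairs in increasing order of $k$, beginning pair $k$ with its first box with probability $p_k$. Hence $V^*\le1+2/(L-1)$.

Consider a strategy with support of size at most $N$, and let $q_k$ be the probability that it opens the first box of pair $k$ before the second. Each $q_k$ is the total probability of a subset of the support, so the $q_k$ take at most $2^N$ values. Two of them are therefore equal, and so $|q_k-p_k|\ge2^{-N-1}$ for some $k$. One of the boxes of that pair gives the Hider at least
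\[
\max\left\{\frac{2-q_k}{2-p_k},\ \frac{1+q_k}{1+p_k}\right\}\ge1+\frac{|q_k-p_k|}2\ge1+2^{-N-2}.
\]
For large $L$, this exceeds $(1+2^{-N-3})V^*$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:path}}

\begin{proof}
Let $L$ be a large integer. On one side of the root is a single vertex $z$ at distance $L$. On the other side is a path $v_1,\ldots,v_{2L}$ with unit edges. A search is determined by the number $U\in\{0,\ldots,2L\}$ of path vertices that it reaches before $z$. For a mixed strategy, the payoff at $z$ is $1+\E\,U/L$, and the payoff at $v_s$ is $1+L\Pr[U<s]/s$. Taking $U$ uniform on $\{0,\ldots,\lceil\sqrt2L\rceil-1\}$ shows that $V^*\le1+1/\sqrt2$.

Define $a$ by $1+a=(1+\frac1{6N})(1+1/\sqrt2)$. Then $a>1/2$, and
\begin{equation}\label{eq:a}
2a^2=\Bigl(1+\frac{\sqrt2+1}{6N}\Bigr)^2<1+\frac1N .
\end{equation}
Suppose that a $(1+\frac1{6N})$-optimal strategy takes the values $u_1<\cdots<u_{N'}$ with probabilities $\lambda_1,\ldots,\lambda_{N'}$, where $N'\le N$. Its payoffs are at most $1+a$. So $\E\,U\le aL$, and $\Pr[U\le u]\le a(u+1)/L$ for $u<2L$. The last inequality also holds for $u=2L$, because $a>1/2$. It follows that $u_t+1\ge(L/a)(\lambda_1+\cdots+\lambda_t)$ for each $t$, and
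\[
aL+1\ge\sum_t\lambda_t(u_t+1)\ge\frac L{2a}\Bigl(1+\sum_t\lambda_t^2\Bigr)\ge\frac L{2a}\Bigl(1+\frac1N\Bigr).
\]
For large $L$, this contradicts~(\ref{eq:a}).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adolphson and Hu(1973)]{AH}
Adolphson D, Hu TC (1973) Optimal linear ordering. {\em SIAM Journal on Applied Mathematics} 25(3).

\bibitem[Ailon et~al.(2008)]{ACN}
Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: ranking and clustering. {\em Journal of the ACM} 55(5).

\bibitem[Ailon and Mohri(2008)]{AMo}
Ailon N, Mohri M (2008) An efficient reduction of ranking to classification. {\em Proceedings of COLT}.

\bibitem[Alon and Spencer(2016)]{AS}
Alon N, Spencer JH (2016) {\em The Probabilistic Method}, 4th ed. Wiley.

\bibitem[Alpern and Lidbetter(2013)]{AL}
Alpern S, Lidbetter T (2013) Mining coal or finding terrorists: the expanding search paradigm. {\em Operations Research} 61(2).

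\bibitem[Alth\"ofer(1994)]{Althofer}
Alth\"ofer I (1994) On sparse approximations to randomized strategies and convex combinations. {\em Linear Algebra and its Applications} 199.

\bibitem[Amb\"uhl and Mastrolilli(2009)]{AM}
Amb\"uhl C, Mastrolilli M (2009) Single machine precedence constrained scheduling is a vertex cover problem. {\em Algorithmica} 53(4).

\bibitem[Angelopoulos et~al.(2019)]{ADL}
Angelopoulos S, D\"urr C, Lidbetter T (2019) The expanding search ratio of a graph. {\em Discrete Applied Mathematics} 260. arXiv:1602.06258.

\bibitem[arXiv:2612.17040(2026)]{Line}
arXiv:2612.17040 (2026) A time-randomness trade-off for search on a line. Preprint.

\bibitem[Bansal and Khot(2009)]{BK}
Bansal N, Khot S (2009) Optimal long code test with one free bit. {\em Proceedings of FOCS}.

\bibitem[Bird(1976)]{Bird}
Bird CG (1976) On cost allocation for a spanning tree: a game theoretic approach. {\em Networks} 6(4).

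\bibitem[Bollob\'as and Erd\H{o}s(1976)]{BE}
Bollob\'as B, Erd\H{o}s P (1976) On a Ramsey--Tur\'an type problem. {\em Journal of Combinatorial Theory, Series B} 21(2).

\bibitem[Bui et~al.(2023)]{BLL}
Bui T, Lidbetter T, Lin KY (2023) Optimal pure strategies for a discrete search game. arXiv:2306.10908.

\bibitem[Chudak and Hochbaum(1999)]{CH}
Chudak FA, Hochbaum DS (1999) A half-integral linear programming relaxation for scheduling precedence-constrained jobs on a single machine. {\em Operations Research Letters} 25(5).

\bibitem[Condon et~al.(2009)]{CDHW}
Condon A, Deshpande A, Hellerstein L, Wu N (2009) Algorithms for distributional and adversarial pipelined filter ordering problems. {\em ACM Transactions on Algorithms} 5(2).

\bibitem[Correa and Schulz(2005)]{CS}
Correa JR, Schulz AS (2005) Single-machine scheduling with precedence constraints. {\em Mathematics of Operations Research} 30(4).

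\bibitem[Fokkink et~al.(2019)]{FLV}
Fokkink R, Lidbetter T, V\'egh LA (2019) On submodular search and machine scheduling. {\em Mathematics of Operations Research} 44(4).

\bibitem[Freund and Schapire(1999)]{FS}
Freund Y, Schapire RE (1999) Adaptive game playing using multiplicative weights. {\em Games and Economic Behavior} 29.

\bibitem[Hellerstein et~al.(2019)]{HLP}
Hellerstein L, Lidbetter T, Pirutinsky D (2019) Solving zero-sum games using best-response oracles with applications to search games. {\em Operations Research} 67(3). arXiv:1704.02657.

\bibitem[Hoeksma et~al.(2016)]{HMU}
Hoeksma R, Manthey B, Uetz M (2016) Efficient implementation of Carath\'eodory's theorem for the single machine scheduling polytope. {\em Discrete Applied Mathematics} 215.

\bibitem[Lipton and Young(1994)]{LY}
Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. {\em Proceedings of STOC}.

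\bibitem[McDiarmid(1989)]{McD}
McDiarmid C (1989) On the method of bounded differences. {\em Surveys in Combinatorics}. Cambridge University Press.

\bibitem[Purohit et~al.(2018)]{PSK}
Purohit M, Svitkina Z, Kumar R (2018) Improving online algorithms via ML predictions. {\em Proceedings of NeurIPS}.

\bibitem[Yasutake et~al.(2011)]{Yasutake}
Yasutake S, Hatano K, Kijima S, Takimoto E, Takeda M (2011) Online linear optimization over permutations. {\em Proceedings of ISAAC}.

\end{thebibliography}

\end{document}
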